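\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Drel}{D^{\mathrm{rel}}}
\newcommand{\Dreg}[1]{D_{\mathrm{reg}}^{(#1)}}
\newcommand{\lan}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\labelenumi}{(\roman{enumi})}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{On the Singular Part of Dual Optimizers\\ in the Monge--Kantorovich Transport Problem}
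\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Beiglb\"ock, L\'eonard and Schachermayer constructed in \cite{BLS2} two cost functions which mark limits of the duality theory of optimal transport. For the first cost and one particular reference plan $\pi$, every dual optimizer in $L^1(\pi)^{**}$ has a singular part. For the second cost there is a duality gap, even if the dual constraint is imposed only almost surely with respect to the plans of finite cost. Both costs are built for the purpose, by a long induction over a specially chosen rotation. We show that stronger forms of both phenomena can be obtained from every non-trivial continuous cost, merely by forbidding some pairs of points. We also determine when a singular part can occur at all.

\medskip

Section 2 fixes the notation, treats an elementary example on two graphs, reviews earlier work and states the main result, Theorem \ref{main}. For arbitrary atomless marginals it provides \emph{one} set $\Gamma$ of allowed pairs which works for \emph{all} continuous costs satisfying the usual integrable bound, except those of the form $\phi(x)+\psi(y)$. After restriction to $\Gamma$, a singular part is present for \emph{every} reference plan which gives the correct optimal value. Moreover there is a duality gap, even for a dual problem which is more generous than the relaxed one of \cite{BLS2}. Theorem \ref{size} gives the sharp bound on the joint size of the gap and the singular part.

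\medskip

Section 3 concerns an arbitrary reference plan and an arbitrary integrable cost with finite optimal value. We identify the regular parts of all dual optimizers and deduce a dichotomy. Either no cost has a singular optimizer, or there is a cost for which, after a generic bounded change of density, all optimizers have a singular part of the largest possible norm.

\medskip

Sections 4 and 5 contain the two constructions behind Theorem \ref{main}. They do not depend on Section 3.

\section{The case of two graphs, and the general questions}

Let $X,Y$ be Polish spaces with Borel probability measures $\mu,\nu$, and let $\Pi(\mu,\nu)$ be the set of transport plans. By a \emph{sum} we mean a function $\phi\oplus\psi(x,y)=\phi(x)+\psi(y)$ with $\phi,\psi$ real valued and Borel. By a \emph{graph} we mean the graph of a Borel map from a Borel subset of $X$ to $Y$.

For a Borel cost $c:X\times Y\to[0,\infty]$ put $P=\inf_\gamma\lan{c,\gamma}$, where $\gamma\in\Pi(\mu,\nu)$ and $\lan{c,\gamma}=\int c\,d\gamma$. A plan is \emph{finite} if its cost is finite. The dual value $D$ is the supremum of $\int\phi\,d\mu+\int\psi\,d\nu$ over the integrable $[-\infty,\infty)$-valued $\phi,\psi$ with $\phi\oplus\psi\le c$. The relaxed value $\Drel$ is obtained by requiring this inequality only almost surely under each finite plan.

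Fix a finite plan $\pi$, the \emph{reference plan}. Let $\Pi^{(\pi)}$ consist of the plans with the same marginals as $\pi$ and a bounded density with respect to $\pi$, and let $P^{(\pi)}=P^{(\pi)}(c)$ be the infimum of $\lan{c,\gamma}$ over $\Pi^{(\pi)}$. We identify such plans with their densities. Let $L^1_S(\pi)$ be the closure of the bounded sums in $L^1(\pi)$. Its annihilator $\cN(\pi)$ consists of the $f\in L^\infty(\pi)$ for which $f\pi$ has zero marginals, and $L^1_S(\pi)^{**}$ is the annihilator of $\cN(\pi)$ in $L^\infty(\pi)^*$. Thus $L^1_S(\pi)^{**}\cap L^1(\pi)=L^1_S(\pi)$, and each element of $L^1_S(\pi)^{**}$ is constant on $\Pi^{(\pi)}$.

By the Yosida--Hewitt theorem \cite{YH}, each $h\in L^\infty(\pi)^*$ is uniquely of the form $h^r+h^s$, where $h^r\in L^1(\pi)$ and $h^s$ is \emph{singular}, that is, carried by sets of arbitrarily small $\pi$-measure. Both parts depend linearly and monotonically on $h$. We call $h$ \emph{regular} if $h^s=0$.

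\begin{definition}
A dual optimizer at $\pi$ is an element $h\in L^1_S(\pi)^{**}$ with $h\le c$ and $\lan{h,\pi}=P^{(\pi)}$.
\end{definition}

Dual optimizers always exist; see \cite[Theorem 2.2]{BLS2} and \cite[Theorem 3.1]{BLS3}. They satisfy
\begin{equation}\label{slack}
\lan{c-h^r,\gamma}+\lan{-h^s,\gamma}=\lan{c,\gamma}-P^{(\pi)},\qquad\gamma\in\Pi^{(\pi)},
\end{equation}
and both terms on the left are non-negative. In particular
\begin{equation}\label{upper}
\|h^s\|=\lan{-h^s,\pi}\le\lan{c,\pi}-P^{(\pi)}.
\end{equation}
The best value that can be reached without singular parts is
\[
\Dreg{\pi}=\sup\{\lan{h,\pi}:\ h\in L^1_S(\pi),\ h\le c\ \ \pi\text{-a.s.}\}.
\]
Clearly $D\le\Drel\le\Dreg{\pi}\le P^{(\pi)}$ and $P\le P^{(\pi)}$.

We begin with a singular part that can be computed by hand. The two graphs are those of Ambrosio and Pratelli \cite{AP}, but they carry a non-constant weight.

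\begin{example}\label{two}
Let $X=Y=\R/\Z$, let $\alpha\in(0,\frac12)$ be irrational, and put $Tx=x+\alpha$ and $w(x)=\frac12+\frac14\cos2\pi x$. For $|t|\le\frac14$ let
\[
\pi_t=(\id,\id)_\#\big((w+t)\,dx\big)+(\id,T)_\#\big((w-t)\,dx\big).
\]
For every $\pi_0$-integrable cost $c$, every dual optimizer at $\pi_0$ satisfies
\[
h^r=c,\qquad\|h^s\|=\frac14\Big|\int\big(c(x,x)-c(x,Tx)\big)\,dx\Big|.
\]
For the squared distance, $\|h^s\|=\alpha^2/4$.
\end{example}

\begin{proof}
A plan in $\Pi^{(\pi_0)}$ has weights $w+f$ and $w-f$ on the two graphs, and its second marginal forces $f=f\circ T$. Hence $f$ is constant and the plan is one of the $\pi_t$. One of $\pi_{\pm1/4}$ is therefore optimal. Both are equivalent to $\pi_0$, so \eqref{slack} gives $h^r=c$. Now apply \eqref{slack} to $\gamma=\pi_0$.
\end{proof}

The theorem quoted above also says that $h^s$ vanishes on $\{d\gamma/d\pi>0\}$ when $\gamma$ is optimal. By Example \ref{two}, this has to be read as vanishing on each of the sets $\{d\gamma/d\pi>\eps\}$. Extreme plans which, like $\pi_{\pm1/4}$, are absolutely continuous with respect to other extreme plans were built from measure preserving maps by Losert \cite{Los}.

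The example leaves several questions open.

\medskip
\noindent{\bf (C)} Which costs can give rise to a singular part, or to a gap $\Drel<P$?

\smallskip
\noindent{\bf (R)} Can the singular part always be removed by choosing another reference plan $\pi$ with $P^{(\pi)}=P$?

\smallskip
\noindent{\bf (V)} Are singular parts needed only for attainment, or can $\Dreg{\pi}<P^{(\pi)}$ occur?

\smallskip
\noindent{\bf (S)} Which reference plans admit singular optimizers, and what are the possible regular parts?

\medskip

Here is what is known. Kellerer \cite{Kel} proved $D=P$ for lower semicontinuous costs and for bounded Borel costs. Beiglb\"ock and Schachermayer \cite{BS} proved it for $\mu\otimes\nu$-a.e.\ finite costs admitting a finite plan. In general $D$ is the limit, as $\eps\to0$, of the least cost of transporting mass $1-\eps$ \cite[Theorem 1.2]{BLS1}, and it is also the primal value of a rectified cost \cite{BP}. Dual attainment under capacity constraints, or under finitely many linear constraints, is studied in \cite{KMS} and \cite{MT}.

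The closest results to ours are the two examples of \cite{BLS2}, and we know of no later strengthening of them. Example 3.1 there has a singular part for a cost which is finite on three graphs. Proposition 4.3 there has $\Drel<P$ for another cost, finite on countably many graphs. Neither statement settles (R) or (V). In the first example the regular dual value is correct, and the singular part disappears if the diagonal plan is taken as reference.

Let $\cC$ be the class of continuous $c:X\times Y\to[0,\infty)$ with $c\le c_X\oplus c_Y$ for some $c_X\in L^1(\mu)$ and $c_Y\in L^1(\nu)$. For a Borel set $\Gamma$ let $c_\Gamma$ equal $c$ on $\Gamma$ and $\infty$ elsewhere. The finite plans for $c_\Gamma$ are the plans concentrated on $\Gamma$. We say that $c$ \emph{splits} if it agrees with a sum on $\supp\mu\times\supp\nu$.

\begin{theorem}\label{main}
Let $\mu$ and $\nu$ be atomless. There are a countable union of graphs $\Gamma\subseteq X\times Y$ and a plan $\pi_*\in\Pi(\mu,\nu)$ concentrated on $\Gamma$ such that, for every $c\in\cC$ which does not split, the cost $c_\Gamma$ has the following properties.
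\begin{enumerate}
\item For every finite plan $\pi$ with $P^{(\pi)}=P$, every dual optimizer at $\pi$ has a non-zero singular part.
\item $\Drel\le\Dreg{\pi_*}<P^{(\pi_*)}=P$.
\end{enumerate}
\end{theorem}

For Lebesgue measure on $[0,1]$, for instance, the same $\Gamma$ serves for all the costs $|x-y|^p$, $p>0$. The theorem answers (R) and (V), and it answers (C) within $\cC$, because the condition on $c$ is necessary. Indeed, if $c=\phi\oplus\psi$ on the supports, then $\phi$ and $\psi$ are bounded below there and hence integrable. So $\Drel=P$, and \eqref{upper} gives $h^s=0$.

Infinitely many graphs are necessary as well. On a finite union of graphs all partial transports are dominated by one finite measure, so their densities form a weak-star compact set. If a finite plan exists, it follows that there is an optimal plan $\pi$ and, by the formula for $D$ recalled above, that $D=P$. Since $\pm f\in\cN(\pi)$ are both feasible directions at $\pi$, optimality gives $c\in L^1_S(\pi)$. Thus both (i) and (ii) fail.

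If $\Gamma$ may depend on $c$, the possible size of the two defects is determined by
\[
\Delta(c)=\sup_{\gamma\in\Pi(\mu,\nu)}\lan{c,\gamma}-\inf_{\gamma\in\Pi(\mu,\nu)}\lan{c,\gamma}.
\]

\begin{theorem}\label{size}
Let $\mu,\nu$ be atomless and $c\in\cC$. For every Borel set $\Gamma$, every plan $\pi$ on $\Gamma$ and every dual optimizer $h$ for $c_\Gamma$ at $\pi$,
\[
(P-\Drel)+\|h^s\|\le\Delta(c).
\]
Conversely, let $p\in[0,1]$ and $\eps>0$. There are a countable union of graphs $\Gamma$ and a plan $\pi$ on $\Gamma$ such that, for the cost $c_\Gamma$, we have $P^{(\pi)}=P$,
\[
P-\Drel\ \ge\ P-\Dreg{\pi}\ \ge\ p\,\Delta(c)-\eps,
\]
and every dual optimizer at $\pi$ satisfies $\|h^s\|\ge(1-p)\Delta(c)-\eps$.
\end{theorem}

\section{The regular and the singular part of a dual optimizer}

In this section we answer (S). The plan $\pi$ is arbitrary, and costs may take both signs. We call $c\in L^1(\pi)$ \emph{admissible} if $P^{(\pi)}(c)>-\infty$; this covers every non-negative integrable cost.

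Dual optimizers exist for all admissible $c$. Indeed, the functional $f\mapsto\int(c-P^{(\pi)}(c))f\,d\pi$ is positive on $\cN(\pi)+\R\I$. By the Hahn--Banach theorem it has a positive extension $k$ to $L^\infty(\pi)$, and $c-k$ is a dual optimizer.

Let $\cL(\pi)$ be the space of those $g\in L^1(\pi)$ which are limits of sums in $\pi$-measure. It contains $L^1_S(\pi)$. The theorem of \cite{BLS2,BLS3} provides an optimizer whose regular part lies in $\cL(\pi)$. We prove a converse, and thereby find all regular parts.

\begin{theorem}\label{parts}
Let $c$ be admissible. A function $g\in L^1(\pi)$ is the regular part of a dual optimizer for $c$ at $\pi$ if and only if
\[
g\in\cL(\pi),\qquad g\le c,\qquad P^{(\pi)}(g)=P^{(\pi)}(c).
\]
The singular part of such an optimizer has norm $\lan{g,\pi}-P^{(\pi)}(c)$.
\end{theorem}

Let $W$ be the set of $w\in L^\infty(\pi)$ with $\essinf w>0$ and $\int w\,d\pi=1$. It is a Baire space in the norm topology. For $w\in W$ we regard $w\pi$ as a reference plan between its own marginals.

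\begin{theorem}\label{dich}
\leavevmode
\begin{enumerate}
\item Suppose that every admissible element of $\cL(\pi)$ lies in $L^1_S(\pi)$. Then for every $w\in W$ and every admissible cost, all dual optimizers at $w\pi$ are regular.
\item Otherwise, let $c$ be any admissible element of $\cL(\pi)\setminus L^1_S(\pi)$. Then $c$ has a non-regular dual optimizer at $\pi$. For all $w$ in a dense $G_\delta$ subset of $W$, every dual optimizer for $c$ at $w\pi$ satisfies
\[
h^r=c,\qquad\|h^s\|_{L^1(w\pi)^{**}}=\lan{c,w\pi}-P^{(w\pi)}(c)>0.
\]
\end{enumerate}
\end{theorem}

By \eqref{upper}, the norm in (ii) is as large as it can be. Both theorems rest on the next lemma. Its proof uses the familiar device of a randomly shifted grid, applied to the values of the potentials.

\begin{lemma}\label{fold}
Let $0\le k\in\cL(\pi)$. There is $h\in L^1_S(\pi)^{**}$ with $h^r=k$, $h^s\le0$ and $\lan{h,\pi}\ge0$.
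\end{lemma}

\begin{proof}
For $f\in L^1(\pi)$ put $e(f)=\int\big[(f-k)_++|f-k|\wedge1\big]\,d\pi$.

\medskip\noindent
\emph{Claim: For $0<\eps<1$ there is a bounded sum $f$ with $\int f\,d\pi\ge-\eps$ and $e(f)\le\eps(1+\|k\|_1)$.}

\medskip
Let $z=\phi\oplus\psi$ be a sum, let $M\ge1$, and write $[u]\in[0,M)$ for the remainder of $u$ modulo $M$. For $t$ uniformly distributed on $[0,M)$ consider the bounded sum
\[
f_t(x,y)=[t+\phi(x)]-[t-\psi(y)].
\]
Fix $(x,y)$. Both terms are uniformly distributed on $[0,M)$, so $\E f_t=0$. With $U=[t-\psi(y)]$ we have $f_t=[U+z]-U$. Hence $f_t<M$, and $f_t\ne z$ has probability at most $|z|/M$. If $z\ge0$, then $f_t\le z$. If $z<0$, then $(f_t-k)_+\le M\I_{\{f_t\ne z\}}$ and $|z|\le|z-k|$. In both cases
\[
\E(f_t-k)_+\le|z-k|\wedge M.
\]
Moreover,
\[
\E\big(|f_t-k|\wedge1\big)\le|z-k|\wedge1+\frac{|z|}M\wedge1\le2\big(|z-k|\wedge1\big)+\frac kM.
\]
Integrating, we get $\E\,e(f_t)\le3\int|z-k|\wedge M\,d\pi+\|k\|_1/M$. Choosing first $M$ and then $z$, we make this smaller than $\eps^2/2$. Then for some $t$
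\[
\int f_t\,d\pi-(1+\eps^{-1})\,e(f_t)\ge-\eps,
\]
because the mean of the left side exceeds $-\eps$. Together with $\int f_t\,d\pi\le\|k\|_1+e(f_t)$ this proves the claim.

We thus find bounded sums $f_n\to k$ a.s.\ with $\|(f_n-k)_+\|_1\to0$ and $\liminf\int f_n\,d\pi\ge0$. They are bounded in $L^1(\pi)$. A weak-star cluster point $h\in L^1_S(\pi)^{**}$ satisfies $h\le k$ and $\lan{h,\pi}\ge0$. By Egorov's theorem $h-k$ is carried by sets of arbitrarily small measure, so $h^r=k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{parts}]
Let $h$ be a dual optimizer, and let $A$ be a set of small measure carrying $h^s$. Then $h^r$ annihilates those $f\in\cN(\pi)$ which vanish on $A$. These $f$ form the annihilator of the bounded sums in $L^1(\pi|_{A^c})$, so $h^r$ is a limit of sums in that space. Hence $h^r\in\cL(\pi)$. From $h\le h^r\le c$ we get
\[
P^{(\pi)}(c)=\lan{h,\pi}\le P^{(\pi)}(h^r)\le P^{(\pi)}(c).
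\]
Also $\|h^s\|=\lan{h^r-h,\pi}=\lan{h^r,\pi}-P^{(\pi)}(c)$.

Conversely, let $g$ have the three properties. Then $g$ is admissible. Let $h_0$ be a dual optimizer for the cost $g$. By the first part, $k=g-h_0^r$ is a non-negative element of $\cL(\pi)$. Let $h_1$ be given by Lemma \ref{fold} and put $h=h_0+h_1$. Then $h^r=g$ and $h\le g\le c$, while $\lan{h,\pi}\ge P^{(\pi)}(g)=P^{(\pi)}(c)$. The reverse inequality follows from $h\le c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}]
The spaces $L^1(w\pi)$, $w\in W$, are one Banach lattice with equivalent norms. So $L^1_S$, its bidual, $\cL$ and the decomposition $h=h^r+h^s$ do not depend on $w$. Neither does the weak-star closed set
\[
K_c=\{k\ge0:\ c-k\in L^1_S(\pi)^{**}\}.
\]
A cost $c$ is admissible if and only if $K_c\neq\emptyset$. The dual optimizers at $w\pi$ are the $c-k$ for which $k$ minimizes $\lan{k,w}$ over $K_c$; here the pairing is that of $L^\infty(\pi)^*$ with $L^\infty(\pi)$.

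\medskip\noindent$\bullet$ \emph{Proof of (i).}
By Theorem \ref{parts}, the regular part $g$ of an optimizer at $w\pi$ is an admissible element of $\cL(\pi)$. So $g\in L^1_S(\pi)$ and $\lan{g,w\pi}=P^{(w\pi)}(g)=P^{(w\pi)}(c)$. The singular part therefore has norm zero.

\medskip\noindent$\bullet$ \emph{Proof of (ii).}
Theorem \ref{parts} gives, for each $w$, an optimizer with $h^r=c$. No such optimizer is regular, as $c\notin L^1_S(\pi)$. It remains to show that the set $W_0$ of those $w$ for which all minimizers $k$ are singular is a dense $G_\delta$.

Given $w$, let $k_0$ be a singular minimizer, carried by sets $A_n$ with $\pi(A_n)\to0$. The function $\eta=\sum_n2^{-n}\I_{A_n^c}$ is a.s.\ positive, and $\lan{k_0,\eta}=0$. For $k\in K_c$ and $\eps>0$ we have
\[
\lan{k,w+\eps\eta}\ge\lan{k_0,w+\eps\eta}+\eps\lan{k,\eta}.
\]
Hence every minimizer for $w+\eps\eta$ has $\lan{k,\eta}=0$, and so $k^r=0$. After normalization $w+\eps\eta$ lies in $W_0$. Thus $W_0$ is dense.

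For $k\ge0$ put $\theta(k)=\inf_A\big(\pi(A)+\lan{k,\I_{A^c}}\big)$. This function is weak-star upper semicontinuous and vanishes exactly when $k$ is singular. So $W\setminus W_0$ is the union of the sets $C_j$, $j\geq1$, of those $w$ which have a minimizer with $\theta(k)\ge1/j$. Let $w_n\in C_j$ converge to $w\in W$, with corresponding minimizers $k_n$. For each $k'\in K_c$,
\[
\|k_n\|\,\essinf w_n\le\lan{k_n,w_n}\le\lan{k',w_n}.
\]
Hence $(k_n)$ is bounded, and any weak-star cluster point is a minimizer for $w$ with $\theta\ge1/j$. So each $C_j$ is closed.
\end{proof}

The criterion can be read on the primal side. We have $c\in L^1_S(\pi)$ exactly when $\pi$ is optimal in $\Pi^{(\pi)}$. By Egorov's theorem, $c\in\cL(\pi)$ exactly when this becomes true after deleting from $\pi$ a suitable set of arbitrarily small measure. Singular parts are therefore possible precisely when, for some admissible cost, arbitrarily small deletions turn the non-optimal plan $\pi$ into an optimal one.

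Example \ref{two} falls under (ii). Every plan with $\mu\otimes\nu\ll\pi$ falls under (i). Indeed, if $\phi_n\oplus\psi_n\to g$ $\pi$-a.s., Fubini's theorem shows that $\phi_n$ and $\psi_n$ converge a.e.\ after the addition of opposite constants. So $g=\phi\oplus\psi$. Truncating $\phi$ and $\psi$ at $\pm n$ gives bounded sums which are dominated by $|g|$ and converge to $g$.

\section{Changing the reference plan}\label{s4}

We now prepare the proof of Theorem \ref{main}(i). From here on $\mu$ and $\nu$ are atomless. We use the isomorphism theorem \cite[Theorem 17.41]{Kec}: two standard Borel spaces with atomless measures of the same finite positive mass are related by a measure preserving Borel isomorphism.

The set $\Gamma$ will be assembled from blocks. A \emph{block} is a countable union of graphs $G\subseteq X'\times Y'$, where $X'\subseteq X$ and $Y'\subseteq Y$ are Borel sets of equal positive measure. A \emph{coupling} on the block is a non-negative measure on $G$ with marginals $\mu|_{X'}$ and $\nu|_{Y'}$.

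A \emph{quadruple} consists of disjoint Borel sets $X^0,X^1\subseteq X$ and disjoint Borel sets $Y^0,Y^1\subseteq Y$, all of positive measure. A block lies \emph{inside} it if $X'\subseteq X^0\cup X^1$ and $Y'\subseteq Y^0\cup Y^1$. The quadruple \emph{detects} $c$ if there are numbers $c_{ij}$ and $\delta>0$ with
\begin{equation}\label{detect}
|c-c_{ij}|\le\delta\ \text{ on }X^i\times Y^j,\qquad b:=\tfrac12(c_{01}+c_{10}-c_{00}-c_{11})>10\delta.
\end{equation}

In Example \ref{two} all plans dominate one measure equivalent to each of them, which forces $h^r=c$. We want to keep this feature and, in addition, to have no optimal plan. For this we need infinitely many graphs which carry only the obvious plans.

\begin{proposition}\label{rigid}
There are a compact metric space $\Omega$ with an atomless probability measure $m$, a partition $\Omega=\Omega^0\cup\Omega^1$ into Borel sets of measure $\frac12$, and $m$-preserving Borel maps $T_1,T_2,\dots$, defined on a common Borel set of full measure, with the following properties.
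\begin{enumerate}
\item If $\rho_n$ are Borel functions such that $\sum_n|\rho_n|$ is bounded and $\sum_n(\id,T_n)_\#(\rho_nm)$ has zero marginals, then each $\rho_n$ is a.e.\ constant.
\item For each $n$, some subsequence of $(T_k)$ converges in measure to an $m$-preserving map $T_n'$ of the following kind. There are sets $E_n^i\subseteq\Omega^i$, $i=0,1$, of equal positive measure such that $T_n'=T_n$ outside $E_n^0\cup E_n^1$, and
\[
T_n'(E_n^i)\subseteq\Omega^i,\qquad T_n(E_n^i)\subseteq\Omega^{1-i}.
\]
\end{enumerate}
\end{proposition}

Property (i) is a strong form of the absence of joint coboundaries with bounded transfer functions; on joint coboundaries see \cite{AR}. Before constructing the maps we show how they are used.

\begin{proposition}\label{first}
Inside every quadruple there is a block $G$, together with a measure $\lambda$ on $G$, such that:
\begin{enumerate}
\item couplings on $G$ exist, and each of them satisfies $\lambda\le\gamma\ll\lambda$;
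\item if $c$ is continuous and is detected by the quadruple, then no coupling on $G$ has minimal cost.
\end{enumerate}
\end{proposition}

\begin{proof}
We first work on $\Omega$. Let $G$ be the union of the graphs of the $T_n$, and let $\pi_n=(\id,T_n)_\#m$. Choose a Borel function $\eta:\Omega\to(0,1]$ with $\essinf\eta=0$ and put
\[
\lambda=\sum_{n\geq1}2^{-n}(\id,T_n)_\#(\eta m).
\]
The marginals $\mu',\nu'$ of $\lambda+\pi_1$ lie between $m$ and $2m$. A non-negative measure on $G$ with these marginals can be written as $\sum_n(\id,T_n)_\#(f_nm)$ with $f_n\ge0$ and $\sum_nf_n\le2$. Subtracting $\lambda+\pi_1$ and using Proposition \ref{rigid}(i), we obtain $f_n=2^{-n}\eta+t_n$ with constants $t_n$. These are non-negative because $\essinf\eta=0$. So the measures on $G$ with marginals $\mu',\nu'$ are exactly
\begin{equation}\label{simplex}
\lambda+\sum_nt_n\pi_n,\qquad t_n\ge0,\quad\sum_nt_n=1.
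\end{equation}

For small $\kappa>0$ the isomorphism theorem gives Borel injections $\xi:\Omega\to X$ and $\zeta:\Omega\to Y$, with $\xi(\Omega^i)\subseteq X^i$ and $\zeta(\Omega^i)\subseteq Y^i$, which carry $\kappa\mu'$ and $\kappa\nu'$ to the restrictions of $\mu$ and $\nu$ to their images. The images of $G$ and $\kappa\lambda$ under $\xi\times\zeta$ are the required block and measure, and (i) follows from \eqref{simplex}.

For an $m$-preserving map $T$ write $J(T)=\int c(\xi x,\zeta Tx)\,dm(x)$. By \eqref{detect} and Proposition \ref{rigid}(ii),
\[
J(T_n)-J(T_n')\ge m(E_n^0)\,(2b-4\delta)>0.
\]
Along a subsequence $T_k\to T_n'$ in measure. All these maps preserve $m$, so Lusin's theorem gives $\zeta\circ T_k\to\zeta\circ T_n'$ in measure. Since $c$ is continuous, and bounded on the four rectangles, $J(T_k)\to J(T_n')$ along this subsequence. Hence $J(T_n)>\inf_kJ(T_k)$ for every $n$, and none of the measures \eqref{simplex} has minimal cost.
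\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
As in \cite[Section 3]{BLS2}, the maps are limits of permutations at rapidly decreasing scales. Let $N_l=2^{3^l}$ and
\[
\Omega=\prod_{l\ge0}\{0,\dots,N_l-1\},
\]
with the product $m$ of the uniform measures, and let $\Omega^i=\{x_0=i\}$. A \emph{word} prescribes an initial segment of the digits, and we identify it with its cylinder set. Put
\[
Z_l=\{x:\ x_l=0\text{ or }x_l=N_l-1\},\qquad Z_l^*=\bigcup_{j>l}Z_j.
\]
Then $m(Z_l)=2/N_l$ and $m(Z_l^*)\le4/N_l^3$.

\medskip\noindent{\bf Step 1: one scale.}
Split $\N=\{1,2,\dots\}$ into infinite sets $\Lambda_1,\Lambda_2,\dots$. For each $l\in\N$ choose distinct words $u_l,v_l$ of a common length at most $l$. We do this so that every pair of distinct words of equal length occurs infinitely often along each $\Lambda_n$. Define $R_l:\Omega\to\Omega$ as follows.
\begin{itemize}
\item If $x\in u_l$, increase $x_l$ by one, unless $x_l=N_l-1$; in that case replace the initial word $u_l$ by $v_l$.
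\item If $x\in v_l$, decrease $x_l$ by one, unless $x_l=0$; in that case replace the initial word $v_l$ by $u_l$.
\item Fix all other points.
\end{itemize}
The map $R_l$ permutes the values of $(x_0,\dots,x_l)$ and leaves the later digits alone, so it preserves $m$. If it changes a digit of index less than $l$, then both $x$ and $R_lx$ lie in $Z_l$.

\medskip\noindent{\bf Step 2: infinite products.}
For a finite set $L=\{l_1<\dots<l_k\}\subseteq\N$ put $R_L=R_{l_1}\circ\dots\circ R_{l_k}$, so that the finest scale acts first. If $x\notin Z_l^*$, each factor $R_j$ with $j>l$ changes at most the digit $j$. Consequently
\begin{equation}\label{stable}
R_Lx\ \text{ and }\ R_{L\cap[1,l]}\,x\ \text{ have the same digits }0,\dots,l\qquad(x\notin Z_l^*).
\end{equation}
For arbitrary $L\subseteq\N$ the limit $R_L=\lim_lR_{L\cap[1,l]}$ therefore exists on the set $\bigcup_l(\Omega\setminus Z_l^*)$, which has full measure. It preserves $m$, by bounded convergence, and it still satisfies \eqref{stable}.

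Factors of index less than $l$ do not alter the digit $l$. So for $l\ge1$ and all $L$,
\begin{equation}\label{shift}
\big|(R_Lx)_l-x_l-\I_L(l)\,(\I_{u_l}-\I_{v_l})(x)\big|\le\I_{Z_l}(x)+N_l\I_{Z_l^*}(x).
\end{equation}
The right side does not depend on $L$, and its integral tends to zero. We also have
\begin{equation}\label{colour}
R_Lx\notin Z_0^*\quad\Longrightarrow\quad(R_Lx)_0=x_0.
\end{equation}
To see this, choose $l$ with $x\notin Z_l^*$ and use \eqref{stable}. If a factor $R_j$ of $R_{L\cap[1,l]}$ alters the digit $0$, its output lies in $Z_j$. The factors applied afterwards do not alter the digit $j$, so $R_Lx\in Z_j$.

\medskip\noindent{\bf Step 3: the maps $T_n$.}
Change each $\Lambda_n$ in finitely many places to get a set $L_n$, in such a way that the sequence $(L_n)$ is dense in $\{0,1\}^\N$. The set $F_n=\{y\notin Z_0^*:\ y_n=1\}$ does not depend on the digit $0$, and $0<m(F_n)\le1/N_n$. Let $Q_n$ switch the digit $0$ on $F_n$ and fix all other points. Define
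\[
T_n'=R_{L_n},\qquad T_n=Q_n\circ R_{L_n},\qquad E_n^i=R_{L_n}^{-1}(F_n\cap\Omega^i).
\]
Then $m(E_n^i)=m(F_n)/2$, and $E_n^i\subseteq\Omega^i$ by \eqref{colour}. Since $\{0,1\}^\N$ has no isolated points, a subsequence of $(L_k)$ converges to $L_n$. Along it $T_k\to T_n'$ in measure, by \eqref{stable} and $m(F_k)\to0$. This proves (ii).

For (i), integrate the bounded sum $y_l-x_l$ against the given signed measure. The result is zero. As $Q_k$ does not alter the digit $l\ge1$, estimate \eqref{shift} yields
\[
\lim_{l\to\infty}\ \sum_k\I_{L_k}(l)\int\rho_k\,(\I_{u_l}-\I_{v_l})\,dm=0.
\]
Fix $n$ and distinct words $u,v$ of equal length, and let $l\to\infty$ within $\Lambda_n$ with $(u_l,v_l)=(u,v)$. Eventually $l\in L_n$, and for each $k\ne n$ eventually $l\notin L_k$. Since $\sum_k\|\rho_k\|_1<\infty$, we obtain $\int_u\rho_n\,dm=\int_v\rho_n\,dm$. So $\rho_n$ has the same mean on all cylinders, and is a.e.\ constant.
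\end{proof}

\section{Relaxations of the dual problem}

The second construction produces the gap below $P$. Like the one in \cite[Section 4]{BLS2}, it uses cheap partial transports which converge to the identity. The additional feature is property (iii): almost optimal plans contain a fixed multiple of nearly all of an expensive plan. An integrable function is hardly affected by the small part that is left out, whereas a singular functional can be concentrated on it.

\begin{proposition}\label{gap}
Let $p\in(0,1)$ be rational. There are an atomless standard Borel probability space $(\Omega,m)$, disjoint countable unions of graphs $G_0,G_1\subseteq\Omega\times\Omega$, and plans $\beta,\gamma_1,\gamma_2,\ldots\in\Pi(m,m)$ concentrated on $G_0\cup G_1$ such that:
\begin{enumerate}
\item every $\gamma\in\Pi(m,m)$ concentrated on $G_0\cup G_1$ has $\gamma(G_1)\ge p$;
\item $\beta(G_1)=1$ and $\gamma_n(G_1)\to p$;
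\item $\gamma_n\ge p\,\beta|_{B_n}$ for some Borel sets $B_n$ with $\beta(B_n)\to1$.
\end{enumerate}
\end{proposition}

The proof is given at the end of the section. We first transfer these sets to $X\times Y$ and deduce the two theorems of Section 2.

\begin{lemma}\label{lift}
Let $p\in(0,1)$ be rational, let $(X_i)_{i=1}^q$ and $(Y_i)_{i=1}^q$ be partitions of $X$ and $Y$ into Borel sets of measure $1/q$, and let $\sigma$ be a permutation of $\{1,\dots,q\}$. There are a countable union of graphs $\Gamma$ and plans $\beta,\gamma_1,\gamma_2,\dots$ on $\Gamma$ with the following property.

Let $c\ge0$ be Borel, and let $\tilde c$ be a function with constant values $c_{ij}$ on $X_i\times Y_j$ such that $\lan{|c-\tilde c|,\gamma}\le\delta$ for all $\gamma\in\Pi(\mu,\nu)$. Assume that $\sum_{i\in C}(c_{i\sigma(i)}-c_{ii})\ge0$ for each cycle $C$ of $\sigma$, and put
\[
a=\frac1q\sum_ic_{ii},\qquad b=\frac1q\sum_i(c_{i\sigma(i)}-c_{ii}).
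\]
Let $\pi$ be a plan on $\Gamma$ such that $\beta$ and all $\gamma_n$ belong to $\Pi^{(\pi)}$. Then, for the cost $c_\Gamma$ and every dual optimizer $h$ at $\pi$,
\begin{equation}\label{three}
P\ge a+pb-\delta,\qquad\Dreg{\pi}\le a+\frac{2\delta}{1-p},\qquad\lan{-h^s,\beta}\ge(1-p)b-\frac{4\delta}p.
\end{equation}
\end{lemma}

\begin{proof}
Identify $X_i$ and $Y_i$ with $\{i\}\times\Omega$, carrying the measure $m/q$. Let $\Gamma=\Gamma_0\cup\Gamma_1$, where
\[
\Gamma_e=\big\{\big((i,x),(\sigma^e(i),y)\big):\ 1\le i\le q,\ (x,y)\in G_e\big\},\qquad e=0,1.
\]
A plan on $G_0\cup G_1$ lifts to a plan on $\Gamma$ by choosing $i$ uniformly and independently of $(x,y)$. We lift $\beta$ and the $\gamma_n$ and keep their names. By Proposition \ref{gap}(ii) and (iii),
\begin{gather}
\lan{c,\beta}\ge a+b-\delta,\qquad\limsup_n\lan{c,\gamma_n}\le a+pb+\delta,\label{costs}\\
p\lan{k,\beta}\le\liminf_n\lan{k,\gamma_n}\qquad\text{for }0\le k\in L^1(\pi).\label{fatou}
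\end{gather}

Let $\gamma$ be any plan on $\Gamma$, and put $t_i=q\,\gamma(\Gamma_1\cap(X_i\times Y))$. The mass arriving in $Y_{\sigma(i)}$ is $(1-t_{\sigma(i)}+t_i)/q$, so $t_i$ is constant on each cycle $C$. Restrict $\gamma$ to the cells indexed by $C$, forget the indices and normalize. This gives a plan in $\Pi(m,m)$ on $G_0\cup G_1$, whence $t_i\ge p$. By the assumption on the cycles,
\[
\lan{\tilde c,\gamma}=a+\frac1q\sum_it_i(c_{i\sigma(i)}-c_{ii})\ge a+pb.
\]
This proves the first inequality in \eqref{three}.

Let $g\in L^1_S(\pi)$ with $g\le c$. Then $v=\lan{g,\pi}$ is also the integral of $g$ under $\beta$ and under each $\gamma_n$. Applying \eqref{fatou} to $k=c-g$ and using \eqref{costs}, we get
\[
p\,(a+b-\delta-v)\le a+pb+\delta-v.
\]
So $(1-p)v\le(1-p)a+2\delta$, which is the second inequality.

Finally, the first inequality and \eqref{costs} give $|P^{(\pi)}-a-pb|\le\delta$. By \eqref{fatou} and \eqref{slack},
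\[
p\lan{c-h^r,\beta}\le\limsup_n\lan{c,\gamma_n}-P^{(\pi)}\le2\delta.
\]
Now \eqref{slack} with $\gamma=\beta$ yields $\lan{-h^s,\beta}\ge(1-p)b-2\delta-2\delta/p$.
\end{proof}

For $c\in\cC$ we have $(c-2M)_+\le(c_X-M)_+\oplus(c_Y-M)_+$, and hence
\begin{equation}\label{trunc}
\lim_{M\to\infty}\ \sup_{\gamma\in\Pi(\mu,\nu)}\lan{c-c\wedge M,\gamma}=0.
\end{equation}
So $\gamma\mapsto\lan{c,\gamma}$ is weakly continuous on the separable metrizable space $\Pi(\mu,\nu)$. It follows that $P^{(\pi)}=P$ for the cost $c_\Gamma$ whenever $\Pi^{(\pi)}$ contains a sequence which is weakly dense in the set of plans on $\Gamma$.

\begin{proof}[Proof of Theorem \ref{main}]
Fix countable bases of $X$ and $Y$. List all choices of basic open sets $U^0,U^1\subseteq X$ and $V^0,V^1\subseteq Y$ of positive measure, each choice twice.

Any sequence of sets of positive measure in an atomless space has pairwise disjoint subsets of positive measure. Indeed, shrink the sets so that each has positive measure, at most a third of the preceding one, and remove from each set all later ones. We thus obtain pairwise disjoint quadruples, two for each choice of open sets.

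Inside the first of the two we place the block of Proposition \ref{first}. We shrink the four sets of the second to a common positive measure. To these sets, with the normalized restrictions of $\mu$ and $\nu$, we apply Lemma \ref{lift} with $q=2$, $p=\frac12$ and the transposition $\sigma$. We speak of blocks of the first and the second kind. The unused parts of $X$ and $Y$ have equal measure. If it is positive, the graph of a measure preserving isomorphism between them is one more block.

Let $\Gamma$ be the union of all the blocks. The plans on $\Gamma$ are exactly the sums of one coupling from each block. Choose a weakly dense sequence of such plans. Enlarge it so that each of the couplings corresponding to $\beta,\gamma_1,\gamma_2,\dots$ on each block of the second kind is the restriction of some member. Let $\pi_*$ be a mixture of all members with strictly positive weights. Then $P^{(\pi_*)}=P$ for every cost $c_\Gamma$ with $c\in\cC$.

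Now suppose that $c\in\cC$ does not split. Then there are $x_0,x_1\in\supp\mu$ and $y_0,y_1\in\supp\nu$ with
\[
c(x_0,y_1)+c(x_1,y_0)>c(x_0,y_0)+c(x_1,y_1).
\]
By continuity, the two quadruples belonging to sufficiently small basic neighbourhoods of these points detect $c$.

\medskip\noindent$\bullet$ \emph{Proof of (i).}
Let $G$ be the corresponding block of the first kind, with its measure $\lambda$. Suppose that $\pi$ is a finite plan at which there is a regular dual optimizer $h$, so that $h\in L^1_S(\pi)$. Every $\gamma\in\Pi^{(\pi)}$ dominates $\lambda$. Hence, by \eqref{slack},
\[
0\le\lan{c-h,\lambda}\le\inf_{\gamma\in\Pi^{(\pi)}}\lan{c,\gamma}-P^{(\pi)}=0.
\]
As $\pi|_G\ll\lambda$, we have $c=h$ $\pi$-a.e.\ on $G$. So $c$ is a limit of bounded sums in $L^1(\pi|_G)$, and
\[
\int_Gc\,d\gamma=\int_Gc\,d\pi\qquad\text{for all }\gamma\in\Pi^{(\pi)}.
\]
By Proposition \ref{first}(ii), some coupling on $G$ is cheaper than $\pi|_G$, say by $\eps>0$. Substituting it for $\gamma|_G$ lowers the cost of each $\gamma\in\Pi^{(\pi)}$ by $\eps$. Therefore $P\le P^{(\pi)}-\eps$, which proves (i).

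\medskip\noindent$\bullet$ \emph{Proof of (ii).}
Let $G$ now be the corresponding block of the second kind, let $\kappa=\pi_*(G)>0$, and let $a,b,\delta$ be as in \eqref{detect} and Lemma \ref{lift}. Take $h\in L^1_S(\pi_*)$ with $h\le c$, and $\gamma\in\Pi^{(\pi_*)}$. The lemma applies to the reference plan $\kappa^{-1}\pi_*|_G$ and gives
\[
\int_Gh\,d\gamma=\int_Gh\,d\pi_*\le\kappa(a+4\delta),\qquad\int_Gc\,d\gamma\ge\kappa\Big(a+\frac b2-\delta\Big).
\]
Hence $\lan{c,\gamma}-\lan{h,\pi_*}=\lan{c-h,\gamma}\ge\kappa(b/2-5\delta)$. This bound is positive and does not depend on $h$ or $\gamma$, so $\Dreg{\pi_*}<P^{(\pi_*)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
Kellerer's duality theorem, applied to the continuous cost $c$, shows that $\Drel$ for $c_\Gamma$ is at least $\inf_{\Pi(\mu,\nu)}\lan{c,\gamma}$. By \eqref{upper}, $\|h^s\|\le\sup_{\Pi(\mu,\nu)}\lan{c,\gamma}-P$. Together these give the first assertion.

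For the converse we may take $p$ rational and in $(0,1)$. We claim that for each $\delta>0$ there are partitions into $q$ cells of measure $1/q$ and a step function $\tilde c$ with $\lan{|c-\tilde c|,\gamma}\le\delta$ for all plans $\gamma$.

By \eqref{trunc} it suffices to prove this for $0\le c\le M$. Given $\tau>0$, choose compact subsets of $X$ and $Y$ of measure greater than $1-\tau$. Divide each into at most $d$ Borel pieces such that $c$ varies by at most $\tau$ on each product of pieces. For $q>d/\tau$, cut from each piece as many cells of measure $1/q$ as possible. The rest of each space has measure less than $2\tau$; divide it arbitrarily into cells of measure $1/q$. On each product of cells let $\tilde c$ be a value taken there by $c$. Then $\lan{|c-\tilde c|,\gamma}\le\tau+4M\tau$, and the claim follows.

Number the cells of $Y$ so that the identity minimizes $\sum_ic_{i\sigma(i)}$ among all permutations, and let $\sigma$ be a maximizer. The condition on the cycles in Lemma \ref{lift} then holds. Every doubly stochastic matrix is a mixture of permutation matrices, so $b\ge\Delta(c)-2\delta$.

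Take $\Gamma,\beta,\gamma_n$ from the lemma. Let $\pi'$ be a mixture, with positive weights, of the $\gamma_n$ and a weakly dense sequence of plans on $\Gamma$. For $\delta<1$ put $\pi=(1-\delta)\beta+\delta\pi'$. Then $P^{(\pi)}=P$, and \eqref{three} gives
\[
P-\Dreg{\pi}\ge pb-\delta-\frac{2\delta}{1-p},\qquad\|h^s\|\ge(1-\delta)\Big((1-p)b-\frac{4\delta}p\Big).
\]
It remains to choose $\delta$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gap}]
Write $p=r/(r+s)$ with $r,s\in\N$. This time let $N_l=2^lrs$ and $\Omega=\prod_{l\ge1}\{0,\dots,N_l-1\}$, with the product $m$ of the uniform measures. Let $T$ add $s$ to every digit $x_l$, modulo $N_l$. Let $S_n$ subtract $r$ from every digit $x_l$ with $l>n$; it is defined on the set where all these digits are at least $r$.

Let $G_1$ be the union of the diagonal and the graph of $T$, and let $G_0$ be the union of the graphs of the $S_n$. Put $\beta=(\id,T)_\#m$.

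Consider the bounded sums $d_l(x,y)=y_l-x_l$. On $G_1$ they take values in $\{0,s,s-N_l\}$. At each point of $G_0$ they take values in $\{0,-r\}$ and equal $-r$ for all large $l$. In particular $G_0$ and $G_1$ are disjoint, and $d_l\le s$ on their union. For a plan $\gamma\in\Pi(m,m)$ on $G_0\cup G_1$ we have $\int d_l\,d\gamma=0$, so Fatou's lemma gives
\[
s=\lim_l\int(s-d_l)\,d\gamma\ge(r+s)\,\gamma(G_0).
\]
This is (i).

To define $\gamma_n$, put
\[
H_j=\{x:\ j\le x_l<N_l-rs+j\ \text{ for all }l>n\},\qquad0\le j\le rs.
\]
All these sets have measure $\omega_n=\prod_{l>n}(1-2^{-l})$, and $\omega_n\to1$. The map $T$ carries $m|_{H_j}$ to $m|_{H_{j+s}}$ for $j\le rs-s$, and $S_n$ carries $m|_{H_j}$ to $m|_{H_{j-r}}$ for $j\ge r$. So $r$ steps of $T$ lead from $H_0$ to $H_{rs}$, and $s$ steps of $S_n$ lead back to $H_0$. Consequently the two marginals of
\[
\vartheta_n=\frac1{r+s}\Big(\sum_{i=0}^{r-1}(\id,T)_\#m|_{H_{is}}+\sum_{j=1}^{s}(\id,S_n)_\#m|_{H_{jr}}\Big)
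\]
are one and the same measure $m_n\le m$. Hence
\[
\gamma_n=\vartheta_n+(\id,\id)_\#(m-m_n)
\]
is a plan in $\Pi(m,m)$ on $G_0\cup G_1$. We have $\gamma_n(G_0)=(1-p)\omega_n$, which gives (ii). Finally, (iii) holds with $B_n=\big(\bigcap_{j=0}^{rs}H_j\big)\times\Omega$.
\end{proof}

\end{document}
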